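# Misspecified Thompson Sampling with Arbitrary Rewards: Sharp Ergodicity Conditions and Exact Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Chen and Qian (2026) prove that the posterior of a misspecified Thompson sampler is ergodic under a spectral condition on its drift, provided that the likelihood ratios satisfy a smooth rank condition, have finite variance, and carry little noise. We remove all three provisos. For any finite model class with integrable log-likelihood ratios, the posterior is ergodic if and only if its log-odds are tight and a non-lattice condition holds. The spectral condition gives tightness at every noise level, and it is necessary for ergodicity when the drift matrix is symmetric. The limit law has a density even when rewards are binary, where Harris recurrence fails. We also solve the two-model problem exactly, with formulas for the lock-in probability and the stationary density, and limit laws for the zero-drift cases.

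## 1 Introduction

A seller testing prices records whether each customer buys. A website testing layouts records whether each visitor clicks. Such experiments are often run by Thompson Sampling (TS), which draws a model from the current posterior and takes the action that this model recommends. If every candidate model is wrong, the posterior need not settle. Dai, Chen and Qian (2026), henceforth DCQ, show that it can fluctuate forever while its law converges to a stationary distribution.

For two models, DCQ sort the outcomes by the signs of two drifts (their Theorems 2–4). For more models they give an angle condition and a spectral condition for ergodicity (their Theorems 5 and 6). Both rest on Harris recurrence and use finite variances and a smooth rank condition, which excludes purchases, clicks and counts. The spectral theorem also requires the noise to be small relative to the drift.

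We ask which of these restrictions matter, and what the limit laws are. Throughout, the log-likelihood ratios are assumed to have finite means. There are three answers.

- **Ergodicity is equivalent to tightness plus a non-lattice condition** (Theorem 2). This holds for any number of models and arms and for any reward distributions. The stationary law then has a density and full support.
- **The drift conditions alone give tightness** (Theorem 3). Under either the angle or the spectral condition, the posterior is ergodic exactly when the problem is non-lattice. For a symmetric drift matrix we obtain a necessary and sufficient condition in terms of primitives.
- **The two-model problem is exactly solvable** (Theorem 1). The lock-in probability and the stationary density are expressed through explicit random series. The solution covers the sign patterns with a zero drift and extends to a class of problems with arbitrarily many models.

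For example, let two offers be accepted with probabilities $(1/2,2/5)$, and let the seller's two models be $(3/4,1/2)$ and $(1/2,2/3)$. From a uniform prior, the posterior odds at every date have the form $2^a3^b$ with integers $a,b$. Nevertheless their law converges to one with a continuous density, and the limit is the same from every prior. The total variation distance to the limit equals one at all dates, so Harris recurrence cannot deliver this conclusion.

The main new argument is a coupling of two samplers that read the same sequence of rewards from each arm. Inserting a few rewards into these sequences barely changes their law, and it can almost cancel the difference between the two priors. Tightness then keeps the samplers' pull counts close, so that they repeatedly fall into step.

**Related literature.** Esponda, Pouzo and Yamamoto (2021) describe the action frequencies of misspecified learners by a differential inclusion. Zhou, Hajek, Choi and Walid (2022) study TS on a fixed finite set of models and identify self-reinforcing and counter-reinforcing pairs for Bernoulli arms. Our concern is the limit law of the belief itself.

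The posterior is a stochastic replicator process. For bounded log-likelihood ratios, tightness under the spectral condition can be deduced from the persistence theorem of Benaïm and Schreiber (2019, Theorem 3.1). In that literature, uniqueness and convergence come from an added irreducibility hypothesis (Schreiber, Benaïm and Atchadé, 2011). Theorem 2 dispenses with it. The log-odds move by translations, so contraction arguments for place-dependent random maps (Barnsley, Demko, Elton and Geronimo, 1988) are unavailable. For place-dependent translations of a torus, Sinai (1999) obtains an invariant density under a Diophantine condition. No such condition is needed here.

Several tools are borrowed. Our tightness proof adapts the fluid-limit method (J. G. Dai, 1995) and a Lyapunov function for best-response dynamics (Hofbauer, 1995). Theorem 3(iii) is a discrete-time counterpart of Hofbauer and Imhof (2009, Theorem 4.5). Altering finitely many steps to couple random walks is in the spirit of Ornstein (1969). The exact solution uses Rubin's exponential clocks (Davis, 1990), and its one-dimensional factors are the entrance laws of Bertoin and Yor (2002). To our knowledge, the coupling of samplers and these formulas for TS are new.

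Section 2 sets up the model. Section 3 solves the two-model problem, Section 4 treats general finite classes, and Section 5 concludes. Proofs are in the appendices.

## 2 Model Setup

There are $M\ge2$ models. Model $j$ assigns a density $f_j(\cdot\mid a)$ to the reward of arm $a$ and recommends an arm $a_j$. Densities are taken with respect to any common measure, so rewards may be discrete. Arms that no model recommends are discarded. The true reward law of arm $a$ is $g(\cdot\mid a)$.

The agent starts from a prior $\pi_0$ with full support. At date $t$ she draws a model from $\pi_t$, pulls the arm it recommends, and updates by Bayes' rule. Her log-odds are
$$S_t=\Big(\log\frac{\pi_t(k)}{\pi_t(M)}\Big)_{k<M}\in\mathbb R^{M-1},$$
and we write $\pi_t=\psi(S_t)$ for the inverse (softmax) map. Pulling arm $a$ adds to $S_t$ the vector
$$\Big(\log\frac{f_k(R\mid a)}{f_M(R\mid a)}\Big)_{k<M},\qquad R\sim g(\cdot\mid a),$$
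whose law we denote by $\nu_a$.

**Assumption 1.** Each $\nu_a$ is a law on $\mathbb R^{M-1}$ with a finite first moment.

This assumption is in force throughout. It holds whenever all divergences $\mathrm{KL}(g(\cdot\mid a)\,\|\,f_j(\cdot\mid a))$ are finite.

Let $d_j$ be the mean of $\nu_{a_j}$. As in DCQ, the drift and the drift matrix are
$$\xi(s)=\sum_j\psi_j(s)\,d_j,\qquad G=[\,d_1-d_M,\dots,d_{M-1}-d_M\,].$$
An *interior fixed point* is a belief $\pi^\star=\psi(S^\star)$ with $\xi(S^\star)=0$.

**Definition 1.** The posterior is *ergodic* if there is a probability law $\mu$ on $\mathbb R^{M-1}$ such that $S_t$ converges in law to $\mu$ from every prior.

Let $\mathcal Z$ be the union of the supports of the $\nu_a$. Let $\Lambda$ be the closed subgroup generated by $\{z-z':z,z'\in\mathcal Z\}$.

**Definition 2.** The problem is *non-lattice* if $\Lambda=\mathbb R^{M-1}$. Equivalently, there is no $u\ne0$ for which $e^{i\,u\cdot z}$ is constant on $\mathcal Z$.

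DCQ's rank condition implies this property, because such a $u$ would be orthogonal to every curve in $\mathcal Z$. The property also holds for almost every Bernoulli class whose models recommend distinct arms. In that case the two increments of an arm differ by the vector of logit differences between the models, and almost every family of $M$ vectors generates a dense subgroup of $\mathbb R^{M-1}$ by Kronecker's theorem.

## 3 Exact Solution of the Two-Model Problem

### 3.1 Problem Setup

Call a problem *separable* if model $j$ recommends arm $j$ and all other models assign a common density $f_0(\cdot\mid j)$ to that arm. Every problem with two disagreeing models is separable. So is the problem of an agent who believes that exactly one of $M$ arms improves on a common baseline.

Let $X_j=\log\big(f_j(R\mid j)/f_0(R\mid j)\big)$ with $R\sim g(\cdot\mid j)$. This is the evidence that arm $j$ produces for model $j$. Put $m_j=\mathbb EX_j$, and let $Y_j(n)$ be independent random walks from zero with steps distributed as $X_j$. If $N_t(j)$ counts the pulls of arm $j$ before date $t$, then
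$$\pi_t(j)\ \propto\ \pi_0(j)\,e^{Y_j(N_t(j))}.\tag{1}$$
With independent unit exponential variables $E_{j,n}$, define
$$I_j^-=\sum_{n\ge0}E_{j,n}\,e^{-Y_j(n)},\qquad I_j^+=\sum_{n\ge0}E_{j,n}\,e^{Y_j(n)}.$$

### 3.2 Classification and Limit Laws

**Theorem 1 (Exact solution).** Consider a separable problem, and let $m^*=\max_jm_j$.

(i) *Lock-in.* If $m^*>0$, then almost surely the agent eventually pulls a single arm $j$, and $\pi_t(j)\to1$. Arm $j$ is selected with probability
$$\mathbb P\Big(\frac{I_j^-}{\pi_0(j)}<\frac{I_k^-}{\pi_0(k)}\ \text{ for all }k\ne j\Big),\tag{2}$$
which is positive exactly when $m_j>0$.

(ii) *Mixing.* If $m^*<0$, each $I_j^+$ has a density $\rho_j$, and $S_t$ has the continuous stationary density
$$s\ \longmapsto\ \frac{1}{\sum_j\prod_{k\ne j}|m_k|}\int_0^\infty\prod_{k=1}^M\rho_k\big(r\,\psi_k(s)\big)\,dr.\tag{3}$$
The posterior is ergodic, with this limit, if and only if the problem is non-lattice. In either case the limiting frequency of arm $j$ is almost surely proportional to $1/|m_j|$.

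(iii) *Critical case.* If $m^*=0$, every arm is pulled infinitely often almost surely, and the posterior is not ergodic. Let $C=\{j:m_j=0\}$. Suppose that $\sigma_j^2=\operatorname{Var}X_j\in(0,\infty)$ for $j\in C$, and put $\bar\sigma=(\sum_{j\in C}1/\sigma_j)^{-1}$. Then $\pi_t$ converges in law to a random vertex, equal to vertex $j\in C$ with probability $\bar\sigma/\sigma_j$. For $k\notin C$,
$$N_t(k)/\sqrt t\ \Rightarrow\ \bar\sigma\,|\zeta|/|m_k|,\qquad \zeta\sim\mathcal N(0,1).$$

For two models, DCQ's drifts are $\Delta_1=m_1$ and $\Delta_2=-m_2$. Up to exchanging the models, the table lists every sign pattern. The last two rows use the variance condition in (iii).

| Drifts | Posterior $\pi_t(1)$ | Play |
|---|---|---|
| $\Delta_1>0>\Delta_2$ | tends to $1$ with probability $\mathbb P(\log(I_1^-/I_2^-)<S_0)$, otherwise to $0$ | locks in |
| $\Delta_1>0,\ \Delta_2\ge0$ | tends to $1$ almost surely | locks in on arm 1 |
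| $\Delta_1<0<\Delta_2$ | log-odds have stationary density (3) | arm 1 has frequency $\Delta_2/(\Delta_2-\Delta_1)$ |
| $\Delta_1=0<\Delta_2$ | tends to $1$ in probability | arm 2 is pulled order $\sqrt t$ times |
| $\Delta_1=\Delta_2=0$ | tends in law to Bernoulli$\big(\sigma_2/(\sigma_1+\sigma_2)\big)$ | both arms are pulled infinitely often |

**Remark 1.** DCQ characterize the lock-in probability as the solution of a harmonic equation. The first row identifies it as a distribution function, so it increases continuously from $0$ to $1$ with the prior. In particular, it generally differs from the ratio $-\Delta_2/(\Delta_1-\Delta_2)$ used in their Appendix C, which is the belief at which the drift vanishes.

## 4 Multi-Model Setting

### 4.1 A Necessary and Sufficient Condition for Ergodicity

We now allow an arbitrary finite class. Tightness of $(S_t)$ means that $\sup_t\mathbb P(\min_j\pi_t(j)<\varepsilon)\to0$ as $\varepsilon\to0$.

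**Theorem 2 (Characterization of ergodicity).** The posterior is ergodic if and only if the problem is non-lattice and $(S_t)$ is tight from every prior.

More precisely, suppose that the problem is non-lattice and that $(S_t)$ is tight from at least one prior, possibly random. Then:

(i) $G$ is invertible, the models recommend distinct arms, and there is a unique interior fixed point $\pi^\star$.

(ii) $(S_t)$ has exactly one stationary law $\mu$. It has a Lebesgue density and full support, and $\int\psi\,d\mu=\pi^\star$.

(iii) $S_t\Rightarrow\mu$ from every prior from which $(S_t)$ is tight.

**Remark 2.** With discrete rewards and a fixed prior, $S_t$ is atomic. By (ii), convergence in law then cannot be strengthened to total variation.

**Remark 3.** In a lattice problem, $S_t$ modulo $\Lambda$ moves deterministically and remembers the prior. When $G$ is invertible, nothing else is remembered: by Lemma 4, two tight processes whose initial log-odds differ by an element of $\Lambda$ have asymptotically the same law.

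### 4.2 Drift Conditions at Every Noise Level

DCQ's *angle condition* is $\langle\xi(s),s-S^\star\rangle<0$ for all $s\ne S^\star$. Their *spectral condition* is $\operatorname{Sym}(G)\prec0$, where $\operatorname{Sym}(G)=(G+G^\top)/2$.

**Theorem 3 (Drift conditions).**

(i) Suppose there is an interior fixed point $\pi^\star$ and that the angle condition or the spectral condition holds. Then $(S_t)$ is tight from every prior, and model $j$ is drawn with limiting frequency $\pi^\star_j$ almost surely. The posterior is ergodic if and only if the problem is non-lattice.

(ii) Suppose $G$ is symmetric. Then the posterior is ergodic if and only if the problem is non-lattice, an interior fixed point exists, and $G\prec0$.

(iii) If there is an interior fixed point and $\operatorname{Sym}(G)\succ0$, then almost surely
$$\limsup_{t\to\infty} t^{-1}\log\min_j\pi_t(j)<0.$$

Part (i) replaces DCQ's Assumptions 1–3 by finite means and a condition that is also necessary. Part (ii) shows that the spectral condition cannot be weakened when $G$ is symmetric. Part (iii) asserts convergence to the boundary of the simplex; we do not claim convergence to a single face.

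### 4.3 Reduction to a Face

The spectral condition remains informative without an interior fixed point. For $y\in\mathbb R^{M-1}$ write $\hat y=(y,0)\in\mathbb R^M$, and for a belief $p$ put $F(p)=\sum_jp_j\hat d_j$. The coordinate $F_k(p)$ measures the fit of model $k$ when models are drawn with frequencies $p$.

Call $p$ *saturated* if its support lies in $\arg\max_kF_k(p)$. Such a belief is a symmetric Nash equilibrium of a finite symmetric game, so one always exists.

**Proposition 1.** Let $\operatorname{Sym}(G)\prec0$. There is a unique saturated belief $p$, and the frequencies of model draws converge to $p$ almost surely. Suppose that its support $I$ equals $\arg\max_kF_k(p)$. Then the posterior weights outside $I$ vanish exponentially fast. If also $|I|\ge2$ and the problem restricted to $I$ is non-lattice, then $\pi_t$ converges in law to the unique stationary law of that restricted problem.

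## 5 Conclusion

Persistent belief mixing under TS does not depend on smooth rewards or small noise. Once the log-odds are tight, the only obstruction to a unique limit law is arithmetic. For two models, and for separable classes of any size, the limit laws can be written down.

Two questions remain open here. For a general nonsymmetric $G$, we have no necessary and sufficient test for tightness in terms of primitives. The coupling also gives no rate of convergence.

## Appendix A. Log-Odds Dynamics and Supporting Lemmas

**Lemma 1.** If real random variables $A,A'$ have the same law and $(A'-A)^-$ is integrable, then $A'-A$ is integrable with mean zero.

*Proof.* Clip both variables to $[-K,K]$. The difference of the clipped variables has mean zero. Its positive and negative parts increase to those of $A'-A$ as $K\to\infty$. Apply monotone convergence. ∎

**Lemma 2.** Let $(w_i)_{i\ge0}$ be vector martingale differences. Suppose the conditional law of each $|w_i|$ is stochastically dominated by one integrable variable $Y$. For all $\varepsilon,\eta>0$ there is $B$, depending only on $\varepsilon,\eta$ and the law of $Y$, such that each of the following events has probability at least $1-\eta$:

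(a) $\big|\sum_{i<n}w_i\big|\le\varepsilon n+B$ for all $n$;

(b) for a given date $t$, $\big|\sum_{t-n\le i<t}w_i\big|\le\varepsilon n+B$ for all $n\le t$.

In particular, $n^{-1}\sum_{i<n}w_i\to0$ almost surely.

*Proof.* Consider a fixed block of at most $K$ consecutive dates, with $K$ so large that $\mathbb E[Y;Y>K]\le\varepsilon/8$. Truncate the increments at norm $K$, recenter them, and apply Doob's inequality. The probability that some partial sum in the block exceeds $\varepsilon K/4$ in norm is at most
$$K\,\mathbb P(Y>K)+64\,\varepsilon^{-2}K^{-1}\,\mathbb E(Y\wedge K)^2 .$$
Since $\mathbb EY<\infty$, these bounds are summable over $K=2^k$. Choose $k_0$ so that their sum over $k\ge k_0$ is below $\eta$.

For (a), use the blocks formed by the first $2^k$ dates. For (b), use the last $2^k\wedge t$ dates before $t$. A sum of $n$ terms as in (a) or (b) is a difference of two partial sums in a block with $K\le2n+2^{k_0}$. So $B=\varepsilon2^{k_0}$ works. ∎

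The lemma applies to the noise $w_i=S_{i+1}-S_i-\xi(S_i)$, with $Y$ independent of the prior.

Let $J(y)=\arg\max_k\hat y_k$ be the set of leading models. A *fluid path* is a Lipschitz function $y$ satisfying, at almost every time,
$$\dot y=\sum_jq_jd_j\quad\text{for some probability vector $q$ supported on }J(y).\tag{4}$$
If $y$ is a fluid path, so is $u\mapsto y(cu)/c$ for $c>0$. Uniform limits of fluid paths are fluid paths, because $J(y')\subseteq J(y)$ for $y'$ near $y$. Finally, wherever $y$ and $\max_k\hat y_k$ are both differentiable,
$$\frac{d}{du}\max_k\hat y_k=\frac{d}{du}\hat y_j\qquad\text{for every }j\in J(y),\tag{5}$$
since $\max_k\hat y_k-\hat y_j$ is then at a minimum.

**Lemma 3.** Let $\mathcal K$ be compact, $\mathcal O$ open, and $0<T_1\le T_2$. Suppose that every fluid path of duration in $[T_1,T_2]$ that starts in $\mathcal K$ ends in $\mathcal O$. Then there are $\varepsilon,r_0>0$ with the following property. If $r\ge r_0$, $T_1r\le n\le T_2r$, $\operatorname{dist}(s_0/r,\mathcal K)\le\varepsilon$, and
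$$\max_{m\le n}\Big|s_m-s_0-\sum_{i<m}\xi(s_i)\Big|\le\varepsilon r,\tag{6}$$
then $s_n/r\in\mathcal O$.

*Proof.* Otherwise take counterexamples with $\varepsilon\to0$ and $r\to\infty$. The functions
$$y^r(u)=s_0/r+\int_0^u\xi(s_{\lfloor rv\rfloor})\,dv$$
are uniformly Lipschitz and differ from $s_{\lfloor ru\rfloor}/r$ by $o(1)$. Along a subsequence, $n/r\to T\in[T_1,T_2]$ and $y^r\to y$, with $y(0)\in\mathcal K$ and $y(T)\notin\mathcal O$.

If $j\notin J(y(u))$, then $\psi_j(s_{\lfloor rv\rfloor})\to0$ uniformly for $v$ near $u$. Hence $y$ satisfies (4), a contradiction. ∎

## Appendix B. Proof of Theorem 1

This proof uses Theorems 2 and 3, whose proofs do not depend on it.

**Clocks.** Give arm $j$ a clock whose $n$th ring occurs at time
$$T_j(n)=\frac1{\pi_0(j)}\sum_{i<n}E_{j,i}\,e^{-Y_j(i)}.$$
After $n$ rings, this clock has rate $\pi_0(j)e^{Y_j(n)}$. By the memoryless property and (1), the next clock to ring is chosen with the TS probabilities. We may therefore generate the pulls by listing the rings in chronological order. The clocks are independent, and $T_j(\infty)=I_j^-/\pi_0(j)$.

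If $m_j>0$, then $I_j^-<\infty$ by the strong law. If $m_j\le0$, then $Y_j(n)\le1$ infinitely often, by the strong law or by recurrence of a centered walk. In that case $I_j^-=\infty$ almost surely.

**Part (i).** Each finite $I_j^-$ contains the independent summand $E_{j,0}$, so its law is continuous and unbounded above. Thus a unique clock $j$ has the smallest value of $T_j(\infty)$, and every $j$ with $m_j>0$ is that clock with positive probability.

The other clocks ring only finitely often before $T_j(\infty)$. So arm $j$ is eventually always pulled, and (1) gives $\pi_t(j)\to1$. This proves (2).

**Part (ii).** In a separable problem, $F(q)$ equals $(q_jm_j)_j$ up to a multiple of the all-ones vector. Hence $\pi_j^\star\propto1/|m_j|$ is an interior fixed point. Moreover
$$(q-p)\cdot\big(F(q)-F(p)\big)=\sum_jm_j(q_j-p_j)^2 .$$
The left side is the quadratic form of $G$ evaluated at the first $M-1$ coordinates of $q-p$. So the spectral condition holds, and Theorem 3(i) gives the claims about ergodicity and frequencies. It remains to verify (3).

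Fix an arm and drop its index. The series $I^+$ converges. Splitting off its first term gives
$$I^+=U+E,\qquad U=e^XI',$$
where $E,X,I'$ are independent and $I'$ has the law of $I^+$. Its density is therefore
$$\rho(x)=\mathbb E\big[e^{-(x-U)};U<x\big]=\mathbb P(U<x<I^+)\le1 .$$

Put $\lambda(dx)=\rho(x)\,dx/x$. Since $\log I^+-\log I'\ge X$, Lemma 1 applies, and the mass of $\lambda$ is
$$\mathbb E\log(I^+/U)=\mathbb E[\log I^+-\log I']-m=|m|.$$
For bounded $C^1$ functions $\varphi$ with $x\varphi'(x)$ bounded, Fubini's theorem gives $\int\varphi'\rho\,dx=\mathbb E\varphi(I^+)-\mathbb E\varphi(U)$. Equivalently,
$$\int\Big(x\varphi'(x)+x\,\mathbb E\big[\varphi(xe^X)-\varphi(x)\big]\Big)\lambda(dx)=0.\tag{7}$$

Now let $f$ be a bounded $C^1$ function on $\mathbb R^{M-1}$ with bounded gradient. For $x\in(0,\infty)^M$ put $s(x)=(\log(x_k/x_M))_{k<M}$ and $\varphi(x)=f(s(x))$. Apply (7) in each coordinate, integrate over the others, and sum. The derivative terms cancel because $\varphi$ is homogeneous of degree zero. With $P$ denoting the transition operator of $S_t$, what remains is
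$$\int(Pf-f)(s(x))\,\Big(\sum_jx_j\Big)\prod_k\lambda_k(dx_k)=0 .$$

So the image under $s(\cdot)$ of $(\sum_jx_j)\prod_k\lambda_k(dx_k)$ is stationary. Its mass is $\sum_j\prod_{k\ne j}|m_k|$. The substitution $x=r\psi(s)$, under which $\prod_k(dx_k/x_k)=ds\,dr/r$, gives (3). This density is continuous because the $\rho_k$ are bounded and dilation is continuous in $L^1$.

**Part (iii).** Now $T_j(\infty)=\infty$ for all $j$, so every arm is pulled infinitely often.

Suppose the posterior were ergodic. By Theorem 2, $G$ would be invertible and there would be an interior fixed point. At that point $\pi_j^\star m_j$ is the same for all $j$. Since $m^*=0$, all $m_j$ would vanish, giving $G=0$, a contradiction.

Assume the variance condition. Let $\tau_t$ be the time of the $t$th ring, and put $R_j(n)=\max_{i\le n}(-Y_j(i))$. By the Borel–Cantelli lemma, $|\log E_{j,i}|=O(\log i)$. Hence $\log T_j(n+1)=R_j(n)+O(\log n)$ almost surely. Also
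$$T_j(N_t(j))\le\tau_t<T_j(N_t(j)+1).$$

For $j\in C$, the largest of the first $t$ steps of $Y_j$ is $o(\sqrt t)$ in absolute value. For $k\notin C$, both $R_k(n)$ and $-Y_k(n)$ are asymptotic to $|m_k|n$. Therefore
$$R_j(N_t(j))=\log\tau_t+o(\sqrt t),\qquad (1+o(1))\,|m_k|N_t(k)=\log\tau_t+O(\log t).\tag{8}$$

By Donsker's theorem and (8), the rescaled walks $Y_j(\lfloor t\,\cdot\rfloor)/\sqrt t$ for $j\in C$, the shares $N_t(j)/t$, and $t^{-1/2}\log\tau_t$ are jointly tight. Any limit $(\sigma_jB_j,x_j,H)$, with $B_j$ independent Brownian motions, satisfies
$$\sum_{j\in C}x_j=1,\qquad\max_{u\le x_j}\big(-\sigma_jB_j(u)\big)=H\quad(j\in C).$$

Let $\theta_j(h)=\inf\{u:-\sigma_jB_j(u)>h\}$, so that $\theta_j(H-)\le x_j\le\theta_j(H)$. The $\theta_j$ are independent stable subordinators of index $1/2$, with Lévy measures proportional to $1/\sigma_j$. Their sum $\theta$ is distributed as the first-passage process of $\bar\sigma$ times a Brownian motion. Since $\theta(H-)\le1\le\theta(H)$, the variable $H$ is the level at which $\theta$ passes $1$. Thus $H$ has the law of $\bar\sigma|\zeta|$, and (8) gives the limit of $N_t(k)/\sqrt t$.

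Almost surely $\theta$ jumps strictly across $1$. The jump belongs to exactly one component $j^*$, and $\mathbb P(j^*=j)=\bar\sigma/\sigma_j$. Then $x_{j^*}$ lies inside an excursion of $B_{j^*}$ above its running minimum, so $\sigma_{j^*}B_{j^*}(x_{j^*})>-H$. For every other arm, in $C$ or not, the limit of $Y_j(N_t(j))/\sqrt t$ is $-H$. By (1), the posterior converges in law to vertex $j^*$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Coupling Two Samplers

**Lemma 4.** Let $G$ be invertible. Let $(S_t)$ and $(S'_t)$ be tight log-odds processes of the same problem, with possibly random initial values. For every $\eta>0$ there is $K<\infty$ with the following property. If $|h|\le1/2$ and $S_0'-S_0-h\in\Lambda$ almost surely, then
$$\limsup_{t\to\infty}\big|\mathbb Ef(S'_t)-\mathbb Ef(S_t+h)\big|\le6\eta+K|h|$$
for every Lipschitz function $f:\mathbb R^{M-1}\to[0,1]$.

*Proof.* Invertibility of $G$ means that the $d_j$ are affinely independent. So the models recommend distinct arms, which we label $1,\dots,M$. There is also $\varepsilon>0$ such that
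$$\Big|\sum_jD_jd_j\Big|\ge2\varepsilon\|D\|_1\qquad\text{whenever }\sum_jD_j=0.\tag{9}$$

*Step 1: Stacks and regular dates.* Generate TS from independent *stacks* $Z_j(1),Z_j(2),\dots$ of i.i.d. vectors with law $\nu_j$. The $n$th pull of arm $j$ reads $Z_j(n)$. At each deterministic date, the unread entries of each stack are again i.i.d. with law $\nu_j$.

Call a sampler *regular* at date $t$ if

- its log-odds have norm at most $B$, and
- for all $j$ and $n$, the sum of the first $n$ unread entries of stack $j$ is within $\varepsilon n+B$ of $nd_j$.

By tightness and the strong law, we can fix $B$ so that, at every date, each of the two samplers is regular with probability at least $1-\eta$.

Tightness also gives $\liminf_t|S_t|<\infty$ almost surely, and likewise for $S'$. By the conditional Borel–Cantelli lemma, each sampler pulls every arm infinitely often.

*Step 2: Insertions.* Let $U$ be a ball around a point in the support of $\nu_j$. Insert an independent draw from $\nu_j(\cdot\mid U)$ into stack $j$, at a position chosen uniformly from $1,\dots,n$. Relative to an i.i.d. stack, the new stack has density
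$$\frac1{n\,\nu_j(U)}\sum_{i\le n}\mathbf 1\{Z_j(i)\in U\},$$
which tends to $1$ in $L^1$ as $n\to\infty$. Hence any finite list of insertions can be made with an arbitrarily small change in total variation, and the new law is absolutely continuous with respect to the old one.

Fix $\delta\in(0,1/2]$ and condition on $(S_0,S_0')$. By the definition of $\Lambda$, there are two lists $(z_i)$ and $(z_i')$ in $\mathcal Z$, *of equal length*, with
$$\Big|S_0'-S_0+\sum_iz_i'-\sum_iz_i-h\Big|<\delta/2 .$$
We choose them measurably from a countable dense subset of $\mathcal Z$.

Take one family of original stacks. For the first sampler, insert a draw near each $z_i$ into a stack whose support contains $z_i$. For the second sampler, start from the same original stacks and insert draws near the $z_i'$. Define
$$b=S_0'-S_0+(\text{sum of the second sampler's insertions})-(\text{sum of the first sampler's insertions}).$$
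Choose the balls small enough that $|b-h|\le\delta$. Then choose $n$ large enough that each sampler's stacks are within $\eta$ of i.i.d. stacks in total variation.

*Step 3: Joint sampling.* Run both samplers on their modified stacks, and keep the notation $S_t,S_t'$ until Step 6. Once both have read all their insertions, let $D_t(j)$ be the number of original entries of stack $j$ read by the first sampler minus the number read by the second. The lists have equal length, so $\sum_jD_t(j)=0$.

Call the samplers *aligned* if all insertions have been read and $D_t=0$. In that case $S_t'-S_t=b$.

Given all the stacks and the past, couple the two model draws maximally when the samplers are aligned. Make them independent otherwise. Since $\psi$ is Lipschitz, alignment is lost in one step with probability at most $C_0(|h|+\delta)$, where $C_0$ depends only on $M$.

Given its own stacks, each sampler still follows the TS rule. So the joint law of its stacks and its path is absolutely continuous with respect to the unmodified law, and within $\eta$ of it. Call date $t$ *good* if both samplers are regular and have read all their insertions. By Step 1,
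$$\limsup_t\mathbb P(t\text{ is not good})\le4\eta.\tag{10}$$

*Step 4: The pull counts are close at good dates.* If $D_t(j)>0$, the extra entries of stack $j$ read by the first sampler are the first $D_t(j)$ *unread* entries of the second sampler. If $D_t(j)<0$, the roles are reversed. In both cases, regularity of the sampler that is behind controls their sum. At a good date, therefore,
$$\Big|b-(S_t'-S_t)-\sum_jD_t(j)\,d_j\Big|\le\varepsilon\|D_t\|_1+MB .$$
Here $|b|\le1$ and $|S_t'-S_t|\le2B$. By (9),
$$\|D_t\|_1\le L:=\big\lceil(1+2B+MB)/\varepsilon\big\rceil .$$

*Step 5: Realignment.* Start from a good date at which the samplers are not aligned. If each pulls an arm on which it is behind, $\|D\|_1$ falls by two. At most $L$ such steps produce alignment.

By regularity, both log-odds remain during these steps in a ball whose radius depends only on $B$ and the problem. The draws are independent, so this sequence of steps has conditional probability at least some $c\in(0,1)$. Neither $c$ nor $L$ depends on $h$, on $\delta$, or on the insertions.

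*Step 6: Conclusion.* Let $u_t$ be the probability that the samplers are not aligned at $t$. If they are not aligned at $t+L$, then either they were never aligned during $[t,t+L]$, or they lost alignment in one of these $L$ steps. Thus
$$u_{t+L}\le(1-c)\,u_t+c\,\mathbb P(t\text{ is not good})+LC_0(|h|+\delta).$$
With $K=LC_0/c$, (10) gives
$$\limsup_tu_t\le4\eta+K(|h|+\delta).$$
When the samplers are aligned, $|S_t'-S_t-h|\le\delta$. Returning to the unmodified laws costs at most $2\eta$. Letting $\delta\to0$ proves the lemma. ∎

### C.2 Completion of the Proof

**Part (i).** The transition operator of $S_t$ preserves bounded continuous functions. By tightness and the Krylov–Bogolyubov argument, there is a stationary law $\mu$.

Start the chain from $\mu$. Lemma 1 gives $\mathbb E[S_1-S_0]=0$. So $\pi^\star=\int\psi\,d\mu$ satisfies $\sum_j\pi_j^\star d_j=0$ and is an interior fixed point.

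Suppose $G$ is singular. Then some $u\ne0$ has $u\cdot d_j$ independent of $j$. Averaging with weights $\pi^\star$ shows that this common value is zero, so $\mathbb E[u\cdot(S_1-S_0)\mid S_0]=0$.

The function $\chi(x)=\sqrt{1+x^2}$ is Lipschitz and strictly convex. By Lemma 1, $\chi(u\cdot S_1)-\chi(u\cdot S_0)$ has mean zero. The equality case of Jensen's inequality forces $u\cdot(S_1-S_0)=0$ almost surely. Every arm has positive probability, so $u\cdot z=0$ on $\mathcal Z$. This contradicts the non-lattice condition.

Hence $G$ is invertible. It follows that the arms are distinct and that $\pi^\star$ is unique.

**Parts (ii) and (iii).** Apply Lemma 4 with $h=0$ to any tight process and to the stationary process with law $\mu$. Letting $\eta\to0$ proves (iii). A stationary process is tight, so $\mu$ is unique.

Next take both processes stationary. The bound in Lemma 4 does not involve the Lipschitz constant of $f$, so
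$$\|\mu-\mu(\cdot-h)\|_{\mathrm{TV}}\le6\eta+K|h| .$$
Since $\eta$ is arbitrary, the left side tends to zero as $h\to0$. Thus $\mu$ is the total variation limit of its convolutions with uniform laws on shrinking balls. These have densities, and hence so does $\mu$.

For full support, note that $\operatorname{supp}\mu+z\subseteq\operatorname{supp}\mu$ for all $z\in\mathcal Z$. It suffices to show that the closed semigroup generated by $\mathcal Z$ is all of $\mathbb R^{M-1}$.

By (i), the origin is interior to the convex hull of the $d_j$, so $\mathcal Z$ positively spans the space. Given $z\in\mathcal Z$, write $-z=\sum_i\alpha_iz_i$ with $\alpha_i\ge0$ and $z_i\in\mathcal Z$. By Dirichlet's approximation theorem, there is $n\ge1$ for which all $n\alpha_i$ are arbitrarily close to integers $n_i\ge0$. Then $(n-1)z+\sum_in_iz_i$ is arbitrarily close to $-z$. So the closed semigroup is a group, and it contains $\Lambda=\mathbb R^{M-1}$.

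**The equivalence.** Sufficiency is part (iii). Conversely, convergence in law implies tightness. If $e^{iu\cdot z}=\omega$ on $\mathcal Z$ for some $u\ne0$, then $e^{iu\cdot S_t}=\omega^te^{iu\cdot S_0}$. This cannot have the same limit from every prior. So an ergodic problem is non-lattice. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

For beliefs $p,q$, let $v$ be the first $M-1$ coordinates of $q-p$. Then
$$\sum_j(q_j-p_j)d_j=Gv,\qquad (q-p)\cdot\big(F(q)-F(p)\big)=v^\top Gv.\tag{11}$$
Put $V_p(y)=\max_k\hat y_k-p\cdot\hat y\ge0$. When $p$ is interior, $V_p(y)$ is bounded above and below by positive multiples of $|y|$. By (5), along a fluid path,
$$\frac d{du}V_p(y)=(q-p)\cdot F(q)\quad\text{almost everywhere.}\tag{12}$$

### D.1 Proof of Theorem 3(i)

*Step 1: Fluid paths drain.* We show that there is an integer $T$ such that every fluid path with $|y(0)|\le1$ vanishes from time $T$ on, and that a path started at zero stays there.

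Under the spectral condition, take $p=\pi^\star$, so that $F(p)=0$. If $y\ne0$, then $J(y)$ is a proper subset of the models, and $q$ lies on the boundary of the simplex. By (11) and (12), $V_p$ decreases at a rate bounded away from zero whenever $y\ne0$. This proves the claim.

Under the angle condition, $G$ is invertible, since otherwise there would be other fixed points near $\pi^\star$. Put $v_k=-e_k$ for $k<M$ and $v_M=(1,\dots,1)$. The direction $v_k$ lowers model $k$ relative to all others. For every vector $y$ and every real $\beta$,
$$y=\sum_{k=1}^M(\beta-\hat y_k)\,v_k.\tag{13}$$
Let $s\to\infty$ along rays on which $j$ is the sole leader. The angle condition gives $\langle d_j,y\rangle\le0$ on these rays, and by continuity whenever $j\in J(y)$. In particular, $\langle d_j,v_k\rangle\le0$ for $k\ne j$.

Consider a time at which $y\ne0$ and (4) and (5) hold. Then $\langle\dot y,v_k\rangle\le0$ for $k\notin J(y)$. By (13) with $\beta=\max_k\hat y_k$, the vector $y$ is a strictly positive combination of these $v_k$. So $\langle\dot y,y\rangle\le0$, with equality only if $\dot y$ is orthogonal to all of them.

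By (5) and (13), $\dot y$ also lies in their span. Equality would therefore give $\sum_jq_jd_j=0$ for a boundary belief $q$, which is impossible because $G$ is invertible. Hence $|y|$ decreases strictly until it reaches zero, and then stays there.

By compactness of the set of fluid paths, there is $\gamma\in(0,1)$ such that $|y(0)|\le1$ implies $|y(1)|\le\gamma$. Scaling gives $|y(1+\gamma+\dots+\gamma^{k-1})|\le\gamma^k$. Any integer $T\ge1/(1-\gamma)$ works.

*Step 2: Tightness.* Apply Lemma 3 with $\mathcal K$ the closed unit ball, $\mathcal O$ the open ball of radius $1/2$, and $[T_1,T_2]=[T,3T]$. This gives $\varepsilon$ and $r_0$.

Given $\eta>0$, take $B$ from Lemma 2 with $\varepsilon/(16T)$ in place of $\varepsilon$. Choose an integer $R\ge\max\{r_0,\,4B/\varepsilon,\,|S_0|\}$, and fix $t\ge TR$.

Going backward from $t$, divide $[0,t]$ into windows of lengths $Tr^{(k)}$, where $r^{(k)}=2^kR$ and $k=0,1,\dots$. Merge the incomplete earliest window into its neighbor. Window $k$ then has length in $[Tr^{(k)},3Tr^{(k)}]$ and lies within $4Tr^{(k)}$ of $t$.

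On the event in Lemma 2(b), each partial sum of the noise in window $k$ is a difference of two backward sums. Its norm is therefore at most
$$2\big(\varepsilon r^{(k)}/4+B\big)\le\varepsilon r^{(k)}.$$
By Lemma 3, if $|S|\le r^{(k)}$ at the start of window $k$, then $|S|\le r^{(k)}/2$ at its end. The hypothesis holds in the earliest window because $|S_0|\le R$, so it propagates forward to date $t$.

Thus $\mathbb P(|S_t|\le R)\ge1-\eta$ for all $t\ge TR$. This proves tightness, and Theorem 2 gives the statement about ergodicity.

*Step 3: Frequencies.* The only fluid path from the origin is zero. Apply Lemma 3 with $\mathcal K=\{0\}$ and $r=n=t$, together with the strong law in Lemma 2. This gives $S_t/t\to0$ almost surely, and hence $t^{-1}\sum_{i<t}\xi(S_i)\to0$.

Since $G$ is invertible, (11) gives $t^{-1}\sum_{i<t}\pi_i\to\pi^\star$. By the strong law for bounded martingale differences, the frequencies of model draws have the same limit. ∎

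### D.2 Proof of Theorem 3(ii)

Sufficiency is part (i). Conversely, suppose the posterior is ergodic. By Theorem 2, the problem is non-lattice, $G$ is invertible, and $\pi^\star$ exists.

Suppose that $G$ has a positive eigenvalue, and put $Q(y)=y^\top G^{-1}y$. By symmetry of $G$ and (11), along a fluid path,
$$\frac d{du}Q(y)=2\,(q-\pi^\star)\cdot\hat y=2V_{\pi^\star}(y)\ge c|y|$$
for some $c>0$. So once $Q$ is positive, $\sqrt Q$ grows at a rate bounded away from zero.

Choose an integer $T$ such that $Q(y(0))\ge1$ implies $Q(y(T))>4$. Choose $K>T\max_j|d_j|$ so large that
$$\mathcal K=\{y:Q(y)\ge1,\ |y|\le K\}$$
is nonempty. Every fluid path from $\mathcal K$ lies at time $T$ in the interior of $2\mathcal K$, so Lemma 3 applies.

Start the chain in $R\mathcal K$, and use consecutive windows of lengths $2^kRT$, $k\ge0$. For a large integer $R$, Lemma 2(a) shows that, with probability at least $1/2$, (6) holds in every window $k$ with $r=2^kR$. On this event the chain lies in $2^kR\mathcal K$ at the start of window $k$, for every $k$. Since $\mathcal K$ is bounded away from zero, $(S_t)$ is not tight, a contradiction. ∎

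### D.3 Proof of Theorem 3(iii)

We use DCQ's potential $W(s)=-\sum_j\pi_j^\star\log\psi_j(s)$. With $\pi=\psi(s)$,
$$W(s+z)-W(s)=(\pi-\pi^\star)\cdot\hat z+\Big[\log\sum_k\pi_ke^{\hat z_k}-\pi\cdot\hat z\Big].$$
Take the conditional expectation over one TS step. By (11), the first term has nonnegative expectation, which vanishes only at $\pi=\pi^\star$.

The bracket lies in $[0,2|z|]$, so its expectation extends continuously to the closed simplex. That expectation is positive at $\pi^\star$ by strict convexity, because $G\ne0$ implies that the increment is not almost surely zero.

By compactness, the drift of $W(S_t)$ is at least some $c>0$. Lemma 2, applied to the centered increments, gives $\liminf_tW(S_t)/t\ge c$ almost surely. Finally, $\min_j\pi_t(j)\le e^{-W(S_t)}$. ∎

### D.4 Proof of Proposition 1

Let $p$ be saturated, so that $(q-p)\cdot F(p)\le0$ for all beliefs $q$. By (11) and (12), along fluid paths,
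$$\frac d{du}V_p\le-c\,|q-p|^2$$
for some $c>0$. Since $V_p\ge0$ and $V_p(0)=0$, a fluid path from the origin has $q=p$ almost everywhere.

As in Step 3 of D.1, it follows that $\hat S_t/t\to F(p)$ and that the frequencies of model draws tend to $p$. In particular, $p$ is unique.

If $I=\arg\max_kF_k(p)$, the weights outside $I$ decay exponentially. By the conditional Borel–Cantelli lemma, models outside $I$ are drawn only finitely often.

Suppose that $|I|\ge2$ and that the restricted problem is non-lattice. The quadratic form in (11) does not depend on the reference model, so the restricted problem satisfies the spectral condition, with interior fixed point $p$. By Theorem 3(i), it is ergodic.

At a date $T$, start a restricted sampler from $\pi_T(\cdot\mid I)$. Couple it with the original sampler so that its posterior equals $\pi_t(\cdot\mid I)$ until a model outside $I$ is drawn. The probability that such a draw ever occurs tends to zero as $T\to\infty$. Letting first $t\to\infty$ and then $T\to\infty$ proves convergence in law. ∎
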